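Claude

*Autonomous unpublished manuscript*

*Research article*

# Nearly tight iteration bounds for branching on the denominators of mixed-integer linear fractional programs

**Abstract:** Ge and Jiao minimize a sum of $p$ linear ratios over a mixed-integer set by partitioning the space of reciprocal denominators into rectangles. They prove an iteration bound of order $\epsilon^{-p}$. We determine how far better relaxations can lower this exponent, for fixed $p\ge2$, bounded numerators, and denominators in a fixed positive interval. With $n_q$ binary variables, a strengthened mixed-integer linear relaxation needs $O(\min\{\epsilon^{-p},\,2^{n_q}\epsilon^{-(p-1)}\log(2/\epsilon)\})$ iterations. Conversely, for $n_q\le\log_2(1/\epsilon)$, every polynomial-size mixed-integer linear or semidefinite relaxation that adds no integer variables, and whose constraints do not involve the numerators, needs $2^{n_q}\epsilon^{-(p-1)+o(1)}$ iterations on some instance with $O(\log(1/\epsilon))$ variables. This holds for longest-edge bisection, and for every rectangular branching rule if the relaxation shrinks with the rectangle. In these classes, the best exponent is therefore $p-1$ for continuous problems and $p$ for mixed-integer problems.

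**Keywords:** linear fractional program; mixed-integer programming; branch-and-bound algorithm; iteration complexity; positive semidefinite rank

**Mathematics Subject Classification:** 90C11, 90C26, 90C32, 90C60

## 1. Introduction

Sums of linear ratios arise in hospital charge setting [15] and in assortment planning and facility location [11]. Minimizing them over a polytope is NP-hard already for two ratios [16]. When there are few ratios and many variables, a common approach is to branch in a space whose dimension depends only on the number of ratios.

Benson [4] used simplicial branching with duality bounds. Li et al. [14] partitioned the space of reciprocal denominators into rectangles. For continuous variables, the Charnes-Cooper transformation can normalize one denominator and remove one branching dimension [12], but this rescaling does not preserve integrality. Recently, Ge and Jiao [8] treated mixed-integer problems by keeping all $p$ reciprocal denominators and solving a mixed-integer linear relaxation on each rectangle. Their iteration bound has order $\epsilon^{-p}$.

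It is natural to hope that a tighter relaxation would lower this exponent substantially. The accuracy of the bounds is known to govern the number of surviving rectangles [7], and He et al. [11] have developed much stronger relaxations of fractional terms. In the opposite direction, there are lower bounds on the size of a single linear, semidefinite or mixed-integer formulation of combinatorial problems [5, 6, 13]. Those bounds do not determine the iteration exponent for a fixed number of ratios, and we know of no earlier result that does.

We study the problem of [8]:

$$
\text{(LFP):}\quad f^*=\min\ f(x)=\sum_{i=1}^p\frac{N_i(x)}{D_i(x)}\quad\text{s.t. } x\in\chi=\{x\in\mathbb R^{n_a}\times\mathbb Z^{n_q}\mid Ax\le b\}.
$$

Here $N_i(x)=d_i^\top x+c_i$, $D_i(x)=e_i^\top x+g_i$, $A\in\mathbb R^{m\times n}$ and $n=n_a+n_q$. The set $\chi$ is nonempty and bounded, and $D_i>0$ on $\chi$. The number $p\ge2$ is fixed. After binary expansion, we may assume that the integer variables are binary and that $Ax\le b$ includes their bounds $0$ and $1$.

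The contributions are the following.

1. We change the relaxation of [8] and keep its branching rule. For fixed bounds on the numerators and denominators, the number of iterations becomes $O(\min\{\epsilon^{-p},K\epsilon^{-(p-1)}\log(2/\epsilon)\})$, where $K\le2^{n_q}$ counts the feasible integer assignments (Theorem 3.1).
2. We prove unconditionally that this is optimal, up to a factor $2^{O(\sqrt{\log(1/\epsilon)})}$, among polynomial-size semidefinite relaxations that keep the same integer variables and use the numerators only in the objective. If the relaxation shrinks with the rectangle, no other rectangular branching rule helps (Theorem 4.1). Up to this factor, each binary variable doubles the worst case until the bound of [8] is reached.
3. Assuming $\mathrm{NP}\ne\mathrm{coNP}$, we obtain the same exponents for bounds that may use the numerators freely. The bound must be computable in polynomial time for each integer assignment, and the rectangles must have polynomial encoding length (Theorem 4.2).

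Section 2 describes the relaxations. Section 3 gives the algorithm and its iteration bound. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. Equivalent problem and its relaxation techniques

For $x\in\chi$, write
$$y_i(x)=1/D_i(x),\qquad s_i(x)=y_i(x)\,x,\qquad r_i(x)=N_i(x)/D_i(x).$$
Problem (LFP) is equivalent to minimizing the linear function
$$G(y,s)=\sum_{i=1}^p(d_i^\top s_i+c_iy_i)$$
over the points $(y(x),s(x))$, $x\in\chi$.

Let $H^0$ be the smallest rectangle containing $y(\chi)$. Rectangles are closed, axis-parallel and possibly degenerate. The *width* of a rectangle is the length of its longest edge. For $z\in\{0,1\}^{n_q}$, the *slice* $\chi_z$ is the convex set of feasible points with integer part $z$. There are $K$ nonempty slices.

For $H=[t,T]\subseteq H^0$, the relaxation of [8] is
$$
(\mathrm{MILRP}(H)):\quad\min G(y,s)\quad\text{s.t. } x\in\chi,\ \ y\in H,\ \ e_i^\top s_i+g_iy_i=1,\ \ t_ix\le s_i\le T_ix\ \ (1\le i\le p).
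$$
It is valid when $\chi\subseteq\mathbb R^n_+$.

**Definition 2.1.** *An instance is $\Lambda$-bounded if $1\le D_i(x)\le\Lambda$ and $|N_i(x)|\le\Lambda$ for all $i$ and all $x\in\chi$.*

Every instance becomes $\Lambda$-bounded for some $\Lambda$ when the numerator and denominator of each ratio are multiplied by a suitable constant.

**Definition 2.2.** *A relaxation scheme assigns to the constraints and denominators of an instance, to each rectangle $H\subseteq H^0$, and to each $z\in\{0,1\}^{n_q}$, a set*
$$R_z(H)=\{\pi(\xi)\mid L(\xi)\succeq0\}\ \supseteq\ \{(y(x),s(x))\mid x\in\chi_z,\ y(x)\in H\},$$
*where $\pi$ and the symmetric matrix $L$ are affine in $\xi$. Its lower bound is*
$$LB(H)=\min_z\ \inf\{G(y,s)\mid (y,s)\in R_z(H)\}.$$
*The size of $R_z(H)$ is the order of $L$. The scheme has polynomial size if all sizes are bounded by a fixed polynomial in $n+m$. It is isotone if $H'\subseteq H$ implies $R_z(H')\subseteq R_z(H)$.*

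The minimization over $z$ is free of charge, and no limit is placed on the effort of constructing the sets. The definition includes $(\mathrm{MILRP}(H))$ and any fixed level of the reformulation-linearization or moment hierarchies. Our lower bounds only require the scheme to be defined when $\chi\subseteq\mathbb R_+^n$.

For the upper bound we use a standard disjunctive construction of reformulation-linearization type [17]. It has variables $(x^v,\alpha_v)$ for each of the at most $2^p$ vertices $v$ of $H$:

$$
(\mathrm{SRP}(H)):\begin{cases}
\min\ G(y,s)\\
\text{s.t. } Ax^v\le\alpha_vb,\quad\alpha_v\ge0,\quad\sum_v\alpha_v=1,\\
\qquad t_i(e_i^\top x^v+g_i\alpha_v)\le\alpha_v\le T_i(e_i^\top x^v+g_i\alpha_v),\\
\qquad y_i=\sum_vv_i\alpha_v,\quad s_i=\sum_vv_ix^v,\quad e_i^\top s_i+g_iy_i=1,\\
\qquad \sum_vx^v\in\mathbb R^{n_a}\times\mathbb Z^{n_q}.
\end{cases}
$$

The polyhedron $\{Ax\le b\}$ is bounded, so $\alpha_v=0$ forces $x^v=0$. We call the points $\hat x^v=x^v/\alpha_v$ with $\alpha_v>0$ the *support points* of a solution.

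**Theorem 2.1.** *Problem $(\mathrm{SRP}(H))$ defines an isotone scheme of polynomial size. The support points of any feasible solution lie in one slice and satisfy $y(\hat x^v)\in H$.*

*Proof.* If $x\in\chi$ and $y(x)\in H$, write $y(x)=\sum_v\alpha_vv$ as a convex combination and put $x^v=\alpha_vx$. This proves validity. The size bound is clear.

If $H'\subseteq H$, write each vertex $v'$ of $H'$ as a convex combination of vertices of $H$, and distribute $(x^{v'},\alpha_{v'})$ with the same weights. This gives a feasible solution for $H$ with the same $y$, $s$ and integer part.

Each support point satisfies $Ax\le b$ and $t_iD_i\le1\le T_iD_i$. Its last $n_q$ coordinates lie in $[0,1]$, and those of $\sum_v\alpha_v\hat x^v$ are binary. Hence all support points have the same integer part. □

The next theorem bounds the relaxation error by the width times the variation of the ratios.

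**Theorem 2.2.** *Let the instance be $\Lambda$-bounded, let $H$ have width at most $h$, and fix an optimal solution of $(\mathrm{SRP}(H))$. It has support points $x,x'$ such that*
$$f(x')\le f(x)\le LB(H)+p\Lambda h\,\|r(x)-r(x')\|_\infty.\tag{2.1}$$

*Proof.* Let $x'$ be a support point with the least value of $f$. The equation $e_i^\top s_i+g_iy_i=1$ reads $\sum_v\alpha_v(v_iD_i(\hat x^v)-1)=0$. Since $v_iN_i=r_i+(v_iD_i-1)r_i$, we obtain
$$
LB(H)=\sum_v\alpha_v\Big[f(\hat x^v)+\sum_{i=1}^p\big(v_iD_i(\hat x^v)-1\big)\big(r_i(\hat x^v)-r_i(x')\big)\Big].
$$
Choose $x=\hat x^v$ for which the bracket is at most $LB(H)$. Now use $|v_iD_i(x)-1|=D_i(x)|v_i-y_i(x)|\le\Lambda h$. □

## 3. Global algorithm and its iteration bound

### 3.1. Branching rule

As in [8], a selected rectangle is bisected along a longest edge. Ties may be broken arbitrarily. We use the following property of this rule.

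**(P)** Each edge of a generated rectangle $H$ arises from the corresponding edge of $H^0$ by repeated halving. It either is that whole edge or has length at least half the width of $H$.

Indeed, an edge was a longest one when it was last halved, and widths do not increase.

### 3.2. Statement of the algorithm

**Step 0.** Given $\epsilon\in(0,1)$, solve $(\mathrm{SRP}(H^0))$. Let $UB$ be the least value of $f$ at the support points, and put $\mathcal L=\{H^0\}$.

**Step 1.** Select $H\in\mathcal L$ with the least lower bound. If $UB-LB(H)\le\epsilon$, return the point attaining $UB$ and stop.

**Step 2.** Bisect $H$, solve the relaxations of both halves, and update $UB$ using their support points.

**Step 3.** Replace $H$ in $\mathcal L$ by those halves whose lower bound is at most $UB$. Go to Step 1.

An *iteration* is one subdivision. For a fixed minimizer $x^*$, some rectangle of $\mathcal L$ always contains $y(x^*)$. Thus every selected rectangle has $LB(H)\le f^*$, and the returned point is $\epsilon$-optimal.

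### 3.3. Theoretical analysis

Throughout this subsection the instance is $\Lambda$-bounded. The letter $C$ denotes constants that depend only on $p$ and $\Lambda$ and may change from line to line.

**Definition 3.1.** *Let $0<h\le1$ and $0<\rho\le2\Lambda$. An $(h,\rho)$-jump is a pair $(x,x')$ in one slice with*
$$\|y(x)-y(x')\|_\infty\le h,\qquad\|r(x)-r(x')\|_\infty\ge\rho,\qquad f(x),f(x')\le f^*+2p\Lambda h\rho.$$
*Its location is $y(x)$.*

We show that jumps are rare. On nearly optimal points of a slice, the ratios depend almost monotonically on the denominators. The next lemma is a quantitative analogue of the fact that a monotone operator is single-valued outside a set of codimension one [1].

**Lemma 3.1.** *Put $\bar p=\min\{2,p-1\}$. The locations of the $(h,\rho)$-jumps in one slice can be covered by $Ch^{1-p}\rho^{-\bar p}$ cubes of side $h$.*

*Proof.* Let $x,x'$ be any two points of the slice, and mark values at $x'$ by primes. Put
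$$\omega_i=\frac{D_i-D_i'}{D_i+D_i'}=\frac{y_i'-y_i}{y_i+y_i'}.$$
At the midpoint of $x$ and $x'$, the $i$th ratio equals $\frac12(r_i+r_i')+\frac12\omega_i(r_i-r_i')$. The midpoint is feasible, so
$$\sum_{i=1}^p\omega_i(r_i-r_i')\ge-(f(x)-f^*)-(f(x')-f^*).\tag{3.1}$$

We next record a counting argument. Let $\mathcal J$ be a set of jumps, $i$ an index, $\theta$ a $C$-Lipschitz function of $y\in[1/\Lambda,1]^p$, and $\Delta\ge h$. Suppose that

- (i) $r_i$ differs by at least $\rho/2$ between the two points of every jump in $\mathcal J$;
- (ii) $r_i\ge r_i'-\rho/4$ whenever $x,x'$ are points of jumps in $\mathcal J$ and $\theta-\theta'\ge\Delta$.

Then the $\theta$-values of the locations are covered by $C/\rho$ intervals of length $C\Delta$.

To see this, take jumps whose locations have $\theta$-values at least $\Delta+2Ch$ apart, and order them by $\theta$. By (i) and (ii), the smaller value of $r_i$ in a jump rises by at least $\rho/4$ from one jump to the next. Since $|r_i|\le\Lambda$, there are at most $1+8\Lambda/\rho\le10\Lambda/\rho$ such jumps. A maximal family gives the cover.

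*Case $p\ge3$.* Assign to each jump an index $i$ with $|r_i-r_i'|\ge\rho$. Group the jumps by $i$ and by the intervals of a grid of mesh $h$ that contain the other $p-1$ coordinates of the location. There are at most $Ch^{1-p}$ groups.

For two points of jumps in one group, $|\omega_j|\le Ch$ for all $j\ne i$. Hence (3.1) gives $\omega_i(r_i-r_i')\ge-Ch$. Take $\theta=-y_i$. If $\theta-\theta'\ge\Delta$, then $\omega_i\ge\Delta/2$, so (ii) holds with $\Delta=Ch/\rho$. Each group is therefore covered by $(C/\rho)(C\Delta/h)\le C\rho^{-2}$ cubes.

*Case $p=2$.* If $2p\Lambda h>1/2$, then $C$ cubes cover $[1/\Lambda,1]^2$ and we are done. Otherwise $r_1+r_2=f$ varies by at most $\rho/2$ within a jump, so (i) holds with $i=1$.

For any two points of jumps, (3.1) and $|\omega_2|\le1$ give
$$(\omega_1-\omega_2)(r_1-r_1')=\sum_{i=1}^2\omega_i(r_i-r_i')-\omega_2\big(f(x)-f(x')\big)\ge-Ch\rho.$$
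Take $\theta=y_2/y_1$. If $\theta\ge\theta'$, then
$$\omega_1-\omega_2=\frac{2y_1y_1'(\theta-\theta')}{(y_1+y_1')(y_2+y_2')}\ge\frac{\theta-\theta'}{2\Lambda^2}.$$
Thus (ii) holds with $\Delta=Ch$. The part of $[1/\Lambda,1]^2$ on which $\theta$ lies in an interval of length $Ch$ is covered by $C/h$ cubes. This gives $Ch^{-1}\rho^{-1}$ cubes in total. □

**Theorem 3.1.** *On a $\Lambda$-bounded instance with $K$ nonempty slices, the algorithm stops after at most*
$$C\min\big\{\epsilon^{-p},\ K\epsilon^{-(p-1)}\log(2/\epsilon)\big\}$$
*iterations, where $C$ depends only on $p$ and $\Lambda$. For $p\ge4$ the logarithm can be omitted.*

*Proof.* Suppose that a rectangle $H$ of width at most $h\le1$ is subdivided. Take $x,x'$ from Theorem 2.2, and put $J=\|r(x)-r(x')\|_\infty\le2\Lambda$. Since $UB\le f(x)$,
$$\epsilon<f(x)-LB(H)\le p\Lambda hJ.$$
In particular, the width of $H$ is at least $\epsilon/(2p\Lambda^2)$.

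Let $\rho$ be the power of two with $\rho\le J<2\rho$. By (2.1) and $LB(H)\le f^*$, the pair $(x,x')$ is an $(h,\rho)$-jump located in $H$. Moreover, $\rho>\epsilon/(2p\Lambda h)$.

For $h=1,\frac12,\frac14,\dots$, let $I(h)$ be the number of subdivided rectangles with width in $(h/2,h]$. By (P), at most $C$ of them meet a given cube of side $h$. Hence $I(h)\le Ch^{-p}$. Summing Lemma 3.1 over the slices and the possible values of $\rho$ also gives
$$I(h)\le CKh^{1-p}(h/\epsilon)^{\bar p}=CK\epsilon^{-(p-1)}(\epsilon/h)^{p-1-\bar p}.$$

Sum both estimates over the at most $C\log(2/\epsilon)$ values $h\ge\epsilon/(2p\Lambda^2)$. The first sum is geometric. In the second, the exponent $p-1-\bar p$ is zero for $p=2,3$ and positive for $p\ge4$. □

**Remark 3.1.** For every fixed mixed-integer instance, Theorem 3.1 lowers the exponent in [8] from $p$ to $p-1$. A lower bound of order $\epsilon^{-p+o(1)}$ for all schemes must therefore use instances that grow as $\epsilon\to0$.

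## 4. Worst-case examples

### 4.1. Construction of the examples

A single relaxation is easy to defeat. The first example shows that Theorem 3.1 does require a change of relaxation.

**Example 1.** Minimize $\sum_{i=1}^p(x_0-1)/x_i$ subject to $x_0=1$ and $1\le x_i\le2$, with all variables continuous. Here $f\equiv0$ and $H^0=[1/2,1]^p$.

In $(\mathrm{MILRP}(H))$, take $x_i=1/T_i$, $y_i=T_i$, $s_{i0}=t_i$, and $s_{ij}=T_ix_j$ for $j\ge1$. This gives $LB(H)\le-\sum_i(T_i-t_i)$. All final rectangles must have width at most $\epsilon$, so the algorithm of [8] needs at least $(2\epsilon)^{-p}-1$ iterations.

To defeat all schemes, we place a hard binary problem across many thin regions of $H^0$. For a large integer $k$, put
$$\delta=2^{-k^2},\qquad\gamma=\frac{81^{-k}}{4k},\qquad\epsilon_k=\frac{\delta\gamma}{8k^2}.$$

Let $W$ be the polytope of symmetric $k\times k$ matrices $Y$ whose diagonal entries $a_i=Y_{ii}$ lie in $[0,1]$ and which satisfy
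$$\max\{0,a_i+a_j-1\}\le Y_{ij}\le\min\{a_i,a_j\}\qquad(i\ne j).$$
Let $\varphi(a)=\varphi_0+\sum_i\varphi_ia_i+\sum_{i<j}\varphi_{ij}a_ia_j$ have coefficients in $[-1,1]$. Write $\varphi[Y]$ for the result of replacing each $a_ia_j$ by $Y_{ij}$. Define
$$\tau(Y)=\sum_{i=1}^k9^{-i}a_i\in[0,1/8],\qquad\ell_\varphi(Y)=\sum_{i,j=1}^k9^{-i-j}Y_{ij}+\gamma\,\varphi[Y].$$
The use of geometric weights in the next lemma is adapted from Matsui [16].

**Lemma 4.1.** *For $a\in\{0,1\}^k$ and $Y=aa^\top$, we have $\ell_\varphi(Y)-\tau(Y)^2=\gamma\varphi(a)$. If $\varphi\ge0$ on $\{0,1\}^k$, then $\ell_\varphi-\tau^2\ge0$ on $W$.*

*Proof.* The first assertion is immediate. For the second, put $\sigma_i=a_i(1-a_i)$. For $j\ne i$, both $Y_{ij}$ and $a_ia_j$ lie in $[0,a_i]$ and in $[a_j-(1-a_i),a_j]$. Hence
$$|Y_{ij}-a_ia_j|\le\min\{a_i,1-a_i\}\le2\sigma_i.$$
It follows that
$$\sum_{i,j}9^{-i-j}(Y_{ij}-a_ia_j)\ge\sum_i81^{-i}\sigma_i\Big(1-4\sum_{j>i}9^{i-j}\Big)\ge\frac{81^{-k}}2\sum_i\sigma_i.$$
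Since $\varphi$ is multilinear, it is nonnegative on $[0,1]^k$. Thus $\varphi[Y]\ge-2k\sum_i\sigma_i$, and the result follows from $2k\gamma=81^{-k}/2$. □

**Example 2.** Let $0\le B\le k^2$, take binary variables $z_1,\dots,z_B$, and put
$$\mu=1+\sum_{l=1}^B2^{-l}z_l\in[1,2).$$
The main continuous variables are $w_2,\dots,w_p,Q\in[1,2]$, $u\in[0,1]$, $P\in[1,4]$, and a symmetric matrix $Z$. They satisfy
$$P=\mu Q,\qquad Z\in P\cdot W,\qquad\mu u=\tau(Z).\tag{4.1}$$
The middle condition is linear in $(Z,P)$. The other two involve only the products $z_lQ$ and $z_lu$. Since $z_l$ is binary, each product is represented exactly by one continuous variable and the four usual linear inequalities.

For $2\le i\le p$ and $0\le l\le k^2$, add variables $\xi_{il}$ with
$$\xi_{i0}=Q/2,\qquad|2\xi_{i,l-1}-w_i|\le\xi_{il}\le w_i\quad(l\ge1),\qquad4\sum_{i=2}^p\zeta_i\le(p-1)Q,\tag{4.2}$$
where $\zeta_i=\sum_{l=0}^{k^2-1}4^{-l}(\xi_{il}-w_i/4)$. These constraints apply the folding idea of Ben-Tal and Nemirovski [3] to a parabola; see also [2].

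The objective is
$$f_\varphi=\frac{\tau(Z)+\delta P\,\ell_\varphi(Z/P)}{P+\delta\tau(Z)}+\sum_{i=2}^p\frac{-u/(p-1)}{w_i}.$$

All numerators and denominators are linear, and only the first numerator depends on $\varphi$. The instance is $5$-bounded. It has $O(k^2)$ variables and constraints, and its encoding length is polynomial in $k$ and that of $\varphi$. All variables lie in $[0,4]$, and all numerator coefficients lie in $[-1,1]$.

For $y\in\mathbb R^p$, write $\bar y=(y_2+\dots+y_p)/(p-1)$. For $a\in\{0,1\}^k$, write $\tau_a=\tau(aa^\top)$.

**Lemma 4.2.** *For all large $k$, Example 2 has the following properties.*

*(i) If $\varphi\ge0$ on $\{0,1\}^k$, then $f^*\ge-\epsilon_k$.*

*(ii) Let $z\in\{0,1\}^B$ and $a\in\{0,1\}^k$. Let $y$ satisfy $y_2,\dots,y_p\in[1/2,1]$ and*
$$\bar y=\mu(1+\delta\tau_a)\,y_1.\tag{4.3}$$
*Then there is $x\in\chi_z$, independent of $\varphi$, with $y(x)=y$ and $f_\varphi(x)=\delta\gamma\varphi(a)/(1+\delta\tau_a)$.*

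*Proof.* At a feasible point, put $Y=Z/P\in W$ and $\tau=\tau(Y)$. By (4.1), $u=Q\tau$. Therefore
$$f_\varphi=\frac{\tau+\delta\ell_\varphi(Y)}{1+\delta\tau}-\tau Q\bar y=\frac{\delta(\ell_\varphi(Y)-\tau^2)}{1+\delta\tau}+\tau(1-Q\bar y).\tag{4.4}$$

Fix $i\ge2$ and put $\hat\xi_l=\xi_{il}/w_i\in[0,1]$. Then
$$\hat\xi_{l-1}^2=\tfrac14(2\hat\xi_{l-1}-1)^2+\hat\xi_{l-1}-\tfrac14\le\tfrac14\hat\xi_l^2+\hat\xi_{l-1}-\tfrac14.$$
Iterating and multiplying by $w_i$ gives
$$\frac{Q^2}{4w_i}\le\zeta_i+\delta^2w_i\hat\xi_{k^2}^2.\tag{4.5}$$
Equality holds for the choice $\xi_{il}=|2\xi_{i,l-1}-w_i|$, which stays in $[0,w_i]$.

(i) Summing (4.5) and using (4.2) gives $Q\bar y\le1+8\delta^2$. By (4.4) and Lemma 4.1, $f_\varphi\ge-\delta^2$. This is at least $-\epsilon_k$ for large $k$.

(ii) Take $w_i=1/y_i$, $Q=1/\bar y$, $P=\mu Q$, $Z=Paa^\top$ and $u=Q\tau_a$. Choose the $\xi_{il}$ that give equality in (4.5). Then
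$$4\sum_i\zeta_i\le(p-1)Q^2\bar y=(p-1)Q,$$
so the point is feasible. Its first denominator is $\mu Q(1+\delta\tau_a)=1/y_1$. Its value follows from (4.4) and Lemma 4.1. □

A *test point* is a point $y$ with
$$y_2,\dots,y_p\in\big(\tfrac12+p\delta\,\mathbb Z\big)\cap\big[\tfrac12,\tfrac34\big],\qquad y_1=\bar y/\mu$$
for some $z\in\{0,1\}^B$. It determines $z$, and it belongs to $y(\chi)$ by Lemma 4.2(ii) with $a=0$. The set $\mathcal T$ of test points satisfies
$$|\mathcal T|\ge2^B(4p\delta)^{-(p-1)}.\tag{4.6}$$

Fix a test point $y$, its vector $z$, and an index $j\in\{1,\dots,p\}$. For each $a\in\{0,1\}^k$, change the $j$th coordinate of $y$ so that (4.3) holds. For $j\ge2$, this raises the coordinate by $(p-1)\delta\tau_a\bar y\le p\delta\le1/4$. For $j=1$, it divides the coordinate by $1+\delta\tau_a$.

The *test segment* $E_j(y)$ is the convex hull of these $2^k$ points. Lemma 4.2(ii) supplies points $x^a\in\chi_z$ with
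$$y(x^a)\in E_j(y),\qquad f_\varphi(x^a)=\frac{\delta\gamma\,\varphi(a)}{1+\delta\tau_a}\qquad(a\in\{0,1\}^k).\tag{4.7}$$
In particular, $E_j(y)$ is a degenerate rectangle in $H^0$.

**Lemma 4.3.** *A rectangle containing two distinct test points has width at least $\delta/8$ and contains a test segment of one of them.*

*Proof.* Call the points $y$ and $y'$. Suppose that they differ in a coordinate $j\ge2$, say $y_j'\ge y_j+p\delta$. Then the rectangle has width at least $p\delta$ and contains $E_j(y)$.

Otherwise we may assume $\mu'\ge\mu+\delta$. Then $y_1-y_1'\ge\delta/8$ and $y_1'\le y_1/(1+\delta/2)$, so the rectangle contains $E_1(y)$. □

### 4.2. Lower bounds on the number of iterations

A *run* starts from $H^0$. In each iteration it cuts one rectangle into two along a coordinate hyperplane. It may stop only when every uncut rectangle, whether discarded or still active, satisfies
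$$LB(H)\ge f^*-\epsilon.\tag{4.8}$$
Since $UB\ge f^*$, this includes the algorithms of [8] and Section 3. The final rectangles cover $H^0$, and their number is one more than the number of iterations.

The *psd rank* of a nonnegative matrix $M$ is the least order of matrices $U_i,V_j\succeq0$ with $M_{ij}=\langle U_i,V_j\rangle$. Positive scaling of columns preserves it. By taking direct sums, it is subadditive under addition of matrices and under stacking of rows. We need two known facts.

**Lemma 4.4** (see [9]). *Let $R=\{\pi(\xi)\mid L(\xi)\succeq0\}$ have size $S$. Any matrix obtained by evaluating affine functions that are nonnegative on $R$ at points of $R$ has psd rank at most $S+1$.*

*Proof.* Restrict $\xi$ to the affine hull of the feasible set, and restrict $L$ to its range at a relative interior point. The system becomes strictly feasible. By conic duality, each of the functions has the form $\langle U,L(\xi)\rangle+u_0$ there, with $U\succeq0$ and $u_0\ge0$. □

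**Lemma 4.5** (from [10, 13]). *For every $c>0$ there is $\eta>0$ such that the following holds for all large $k$. There is a set $\Phi$ of at most $2^k$ multilinear quadratics, nonnegative on $\{0,1\}^k$ and with coefficients in $[-1,1]$, for which*
$$M=\big(\varphi(a)+\eta\big)_{\varphi\in\Phi,\ a\in\{0,1\}^k}$$
*has psd rank greater than $k^c$.*

*Proof.* The sos degree of a function on a binary cube is the least $d$ for which it is a sum of squares of functions of degree at most $d/2$. For odd $\nu$, the nonnegative function
$$\psi(a)=\nu^{-2}\Big[\Big(\frac\nu2-\sum_{i=1}^\nu a_i\Big)^2-\frac14\Big]$$
on $\{0,1\}^\nu$ has sos degree at least $\nu+1$ ([10]; see [13, Theorem 1.12]). The cone of functions of sos degree at most $\nu$ is closed. Hence $\psi+\eta$ also has sos degree at least $\nu+1$ for some $\eta>0$.

By [13, Theorem 1.8], if $g:\{0,1\}^\nu\to\mathbb R_+$ has sos degree $d+2$ and $k\ge2\nu$, then the matrix $(g(a_I))_{I,a}$ has psd rank at least $c_g(k/\log k)^{d/4}$, with $c_g>0$. Here $I$ runs over the $\nu$-element subsets of $\{1,\dots,k\}$, and $a\in\{0,1\}^k$.

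Take $\nu>4c+1$ and $g=\psi+\eta$. Let $\Phi$ consist of the multilinear forms of the functions $\psi(a_I)$. Their nonzero coefficients are $(\nu^2-1)/(4\nu^2)$, $(1-\nu)/\nu^2$ and $2/\nu^2$. □

**Theorem 4.1.** *Fix $p\ge2$ and a relaxation scheme of polynomial size. Assume one of the following:*

*(a) rectangles are bisected along a longest edge;*

*(b) the scheme is isotone, and the branching coordinates and cut points are arbitrary.*

*For every sufficiently small $\epsilon$ and every integer $0\le n_q\le\log_2(1/\epsilon)$, there is a $5$-bounded instance with $n_q$ binary variables and $O(\log(1/\epsilon))$ variables and constraints on which every run takes at least*
$$2^{n_q}\,\epsilon^{-(p-1)}\,2^{-C_p\sqrt{\log_2(1/\epsilon)}}$$
*iterations. The constant $C_p$ depends only on $p$.*

*Proof.* Let $k$ be the largest integer with $\epsilon_k\ge\epsilon$. Then $k^2\le\log_2(1/\epsilon)\le k^2+O(k)$. Use Example 2 with $B=\min\{n_q,k^2\}$, and fix any remaining binary variables to zero. The sets $R_z(H)$ do not depend on $\varphi$, and their sizes are at most some $S=k^{O(1)}$.

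First we attach one convex set $R(E)$ to each test segment $E$, with its vector $z$.

In case (b), put $R(E)=R_z(E)$. In case (a), let $\mathcal H$ consist of all rectangles whose edges arise from those of $H^0$ by at most $k^2+4$ halvings each. By (P) and Lemma 4.3, every generated rectangle containing two test points belongs to $\mathcal H$. At most $(2k^2+10)^p$ members of $\mathcal H$ contain $E$. Let $R(E)$ be the intersection of their sets $R_z(H)$.

In both cases:

- $R(E)$ has size at most $S'=(2k^2+10)^pS$;
- $R(E)$ contains the points $(y(x^a),s(x^a))$ given by (4.7);
- $R(E)\subseteq R_z(H)$ for every generated $H$ that contains $E$ and two test points.

Choose $c$ with $p(S'+2)\le k^c$ for all large $k$, and take $\eta$, $\Phi$ and $M$ from Lemma 4.5. Say that $E$ *certifies* $\varphi\in\Phi$ if the objective $G$ belonging to $\varphi$ is at least $-2\epsilon_k$ on $R(E)$.

We claim that every test point has some $\varphi\in\Phi$ that none of its $p$ test segments certifies. For one segment $E$, consider the matrix with entries $f_\varphi(x^a)+2\epsilon_k$, whose rows are indexed by the functions that $E$ certifies. By Lemma 4.4, its psd rank is at most $S'+1$. Multiply column $a$ by $(1+\delta\tau_a)/(\delta\gamma)$. By (4.7), the entries become
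$$\varphi(a)+\frac{1+\delta\tau_a}{4k^2}.$$
The second term does not depend on $\varphi$ and is at most $\eta$ for large $k$. Adding a nonnegative matrix of rank one therefore produces the corresponding rows of $M$, which thus have psd rank at most $S'+2$. If the $p$ segments together certified all of $\Phi$, then $M$ would have psd rank at most $p(S'+2)\le k^c$. This contradicts Lemma 4.5 and proves the claim.

Since $|\Phi|\le2^k$, there are one function $\varphi$ and a set $\mathcal T'\subseteq\mathcal T$ with $|\mathcal T'|\ge2^{-k}|\mathcal T|$ such that no test segment of a point of $\mathcal T'$ certifies $\varphi$. Consider any run on the instance with this $\varphi$.

By (4.8) and Lemma 4.2(i), every final rectangle has $LB(H)\ge-2\epsilon_k$. Suppose that one of them contains two points of $\mathcal T'$. By Lemma 4.3, it contains a test segment $E$ of one of these points. Then $R(E)\subseteq R_z(H)$ shows that $E$ certifies $\varphi$, a contradiction.

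By (4.6), the run therefore has at least $2^{B-k}(4p\delta)^{-(p-1)}-1$ iterations. The stated bound follows from $B\ge n_q-O(k)$, $\delta^{-1}\ge\epsilon^{-1}2^{-O(k)}$ and $k\le\sqrt{\log_2(1/\epsilon)}$. □

**Remark 4.1.** In case (b), the branching rule may know the numerators and the optimal value. The proof applies to any cover of $y(\chi)$ by subrectangles of $H^0$ satisfying (4.8).

**Remark 4.2.** On Example 2, the parameter $\lambda$ of [8, Theorem 3.2] is $O(n)$, so that theorem gives $O((\epsilon^{-1}\log(1/\epsilon))^p)$ iterations. Theorem 4.1 with $n_q=\lfloor\log_2(1/\epsilon)\rfloor$ matches it up to a factor $2^{O(\sqrt{\log(1/\epsilon)})}$.

Finally, we allow the bound to use the numerators. Some computational restriction is now necessary, since otherwise one could add the inequality $G\ge f^*$.

A *polynomial-time bounding procedure* receives a rational instance, a rational rectangle $H$ and a vector $z$. In polynomial time, it returns a value
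$$LB(H,z)\le\inf\{f(x)\mid x\in\chi_z,\ y(x)\in H\}.$$
We put $LB(H)=\min_zLB(H,z)$, again without charging for this minimization.

**Theorem 4.2.** *Assume $\mathrm{NP}\ne\mathrm{coNP}$. Fix $p\ge2$, a rational $\kappa\in[0,1]$, and a polynomial-time bounding procedure. Allow any branching rule whose rectangles have encoding length bounded by a fixed polynomial in that of the instance. Then, for infinitely many $k$, some instance of Example 2 with $B=\lfloor\kappa k^2\rfloor$ forces every run with tolerance $\epsilon_k$ to take at least*
$$|\mathcal T|-1\ \ge\ \epsilon_k^{-(p-1+\kappa)+o(1)}$$
*iterations.*

*Proof.* Given a graph on $k$ vertices and an integer $0\le t\le k^2$, put
$$\varphi(a)=k^{-2}\Big(t-\sum_{\{i,j\}\text{ an edge}}(a_i+a_j-2a_ia_j)\Big).$$
Its coefficients lie in $[-1,1]$. Deciding whether $\varphi\ge0$ on $\{0,1\}^k$ is the complement of the maximum cut problem, and is coNP-complete.

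Suppose that the theorem fails. Then, for all large $k$, every such nonnegative $\varphi$ has a run with fewer than $|\mathcal T|$ final rectangles. One final rectangle $H$ contains two test points, and hence a test segment $E_j(y)$. For the vector $z$ of $y$, Lemma 4.2(i) and (4.8) give
$$E_j(y)\subseteq H,\qquad LB(H,z)\ge-2\epsilon_k.\tag{4.9}$$
The triple $(H,y,j)$ has polynomial length. Condition (4.9) can be checked in polynomial time, because the endpoints of $E_j(y)$ correspond to $a=(0,\dots,0)$ and $a=(1,\dots,1)$.

If instead $\varphi(a)<0$ for some binary $a$, then $\varphi(a)\le-k^{-2}$. By (4.7), every test segment then contains the image of a point of its slice with value at most $-\delta\gamma/(2k^2)=-4\epsilon_k$. No triple can satisfy (4.9).

Thus a coNP-complete problem belongs to NP, contrary to the assumption. The estimate for $|\mathcal T|$ follows from (4.6). □

## 5. Conclusions

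For bounded instances and the classes of relaxations considered here, the best iteration exponent of rectangular branching on the denominators is $p-1+\kappa$ when there are about $\kappa\log_2(1/\epsilon)$ binary variables, $0\le\kappa\le1$. A mixed-integer linear relaxation with longest-edge bisection attains it. The exponent $p$ of Ge and Jiao can therefore be lowered by one on every fixed instance. It cannot be lowered uniformly over mixed-integer instances, even those with only logarithmically many variables.

These results count iterations rather than running time. They do not cover methods that branch on other quantities, such as the ratios themselves, or that introduce new integer variables. Determining the optimal exponents for those methods, and closing the remaining factor $2^{O(\sqrt{\log(1/\epsilon)})}$, are natural next steps.
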